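\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Prox}{\mathrm{Prox}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\title{A Complexity Dichotomy for Structured Sparse Learning\\with Sums of Local Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many structured penalties are weighted sums of a fixed convex function applied to small overlapping groups of coefficients. Several sufficient conditions are known under which the proximal problem for such a penalty can be solved quickly by network flows. In this paper, we determine the exact boundary. For every finite family of semialgebraic convex functions, either the proximal problem with bounds on the coefficients can be solved to high accuracy in randomized near-linear time, or every bounded linear program reduces to it in near-linear time. The two cases are separated by a decidable condition on second differences. It fails precisely when a function in the family can imitate the equation $y_1+y_2+y_3=0$ arbitrarily well. Our algorithm uses only this condition. It needs no submodularity, smoothness, or decomposition into functions of two variables.
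\end{abstract}

\section{Introduction}
\label{sec:intro}

Structured penalties, such as group Lasso \cite{YL06} and fused Lasso \cite{TSR05}, express prior knowledge about how the coefficients of a model relate to each other. Learning with them is usually done by proximal methods, so their usefulness on large problems depends on the cost of the proximal operator. This cost is low for total variation \cite{CD09} and for $\ell_1/\ell_\infty$-groups \cite{MJOB11}, where the operator is a network flow problem.

Kawahara and Yamaguchi~(2015)~\cite{KY15} asked which penalties admit such fast algorithms. They showed that parametric maxflow \cite{GGT89} applies to the convex relaxation \cite{Bac10,OB12} of any graph-representable submodular function, and gave sufficient conditions for representability. However, representability is not the boundary. Some submodular functions of four variables are not representable \cite{ZCJ09}, and yet sums of them can be minimized with a few maxflow computations \cite{AKM21}. Moreover, many penalties in use, including isotropic total variation, trend filtering and exclusive Lasso, lie outside the submodular framework. Now that flows can be computed in near-linear time \cite{CKL22,Wic26}, the question takes a sharp form: \emph{which penalties have a near-linear time proximal operator?}

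In this paper, we answer this question for penalties generated by any fixed finite family of semialgebraic convex functions. We call a convex function $f$ \emph{tame} if the sets
\[
\{\,\Delta \mid f(x+\Delta)+f(x-\Delta)-2f(x)\le\mu\,\}
\]
are determined, up to a factor independent of $x$ and $\mu$, by their projections onto pairs of coordinates. Our main result, Theorem~\ref{th:main}, says that tame families are solvable in near-linear time and that all other families are as hard as linear programming.

The contribution has two parts. (i)~We show that a sum of tame functions can be minimized to high accuracy in near-linear time (Theorem~\ref{th:alg}). The algorithm builds on Wice's method for minimum-cost flow \cite{Wic26}. (ii)~We show that a convex function which is not tame can add (Theorem~\ref{th:adder}), and hence can simulate any system of linear constraints. Both statements are quantitative and hold without semialgebraicity, which we use to evaluate the functions, to decide tameness and to bound the size of the numbers in the reduction.

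Section~\ref{sec:notation} collects preliminaries, and Section~\ref{sec:penalty} defines the problems. We state the dichotomy and apply it to known penalties in Section~\ref{sec:tame}, and develop the algorithm in Section~\ref{sec:alg}. Sections~\ref{sec:related} and~\ref{sec:compare} discuss related work and compare running times, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Notations and Preliminaries}
\label{sec:notation}

A parameter $R\ge2$ bounds the size of an instance, the magnitude of its numbers and the inverse of the required accuracy. The notation $\Ot(\cdot)$ hides a fixed power of $k\kappa\log R$, where $k$ is the number of variables in a term and $\kappa$ is the tameness constant defined below. ``With high probability'' means with probability $1-R^{-C}$ for any prescribed constant $C$. We write $e_i$ for a unit vector and $x_I$ for the restriction of $x$ to $I$. Absolute values and maxima of vectors are taken entrywise.

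\subsection{Convex Bodies}
\label{ssec:bodies}

For a convex body $K\subset\RR^n$ and an interior point $p$, define
\[
Y_p:=\{\,y\mid y\cdot(q-p)\le1\ (\forall q\in K)\,\},\qquad
\|\Delta\|_p:=\max_{y\in Y_p}|y\cdot\Delta| .
\]
The unit ball of this \emph{local norm} is the Macbeath region $(K-p)\cap(p-K)$. The function $\varphi(p):=\log\vol Y_p$ is the universal barrier \cite{NN94}. We need the following facts, which are reviewed in Appendix~\ref{app:barrier}.

\begin{lemma}
\label{lem:barrier}
{\rm(a)} If $p+\Delta$ is interior, then $Y_{p+\Delta}=\{\,y/(1-y\cdot\Delta)\mid y\in Y_p\,\}$ and
\[
\varphi(p+\Delta)=\log\int_{Y_p}(1-y\cdot\Delta)^{-(n+1)}\,dy .
\]
The function $\varphi$ is convex, and $\nabla\varphi(p)$ is $n+1$ times the centroid of $Y_p$.

{\rm(b)} For every $q\in K$, we have $\|q-p\|_p\le n+1-\nabla\varphi(p)\cdot(q-p)$.
\end{lemma}

Suppose that $K$ has a weak membership oracle and lies between known balls of radii $R^{-O(1)}$ and $R^{O(1)}$. In time polynomial in $n$ and $\log R$, one can minimize an $R^{O(1)}$-Lipschitz convex function over $K$ to error $R^{-C}$, and, if $K$ is symmetric, approximate $K$ by an ellipsoid within a factor $n^{O(1)}$ \cite{GLS88}. In time polynomial in $n$, $\log R$ and $1/\varepsilon$, one can sample from $K$ within total variation distance $\varepsilon$ of the uniform distribution \cite{DFK91}.

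\subsection{Cut Terminology}

For an undirected graph with positive capacities $c_{ij}$, let $\TV(y):=\sum c_{ij}|y_i-y_j|$. Thus $\TV(\mathbf 1_C)$ is the capacity of the cut $C$. Our only tool from network flows is the dual form of a congestion approximator.

\begin{theorem}[\cite{RST14,Pen16}; in this form, {\cite[Lemma~3.2]{Wic26}}]
\label{th:cuts}
Given a connected graph with $m\le R$ edges whose capacities are powers of two in $[1/R,R]$, one can find vertex sets $C_1,C_2,\dots$ in time $m\log^{O(1)}R$ such that the following holds with high probability. Each vertex lies in $\log^{O(1)}R$ of the sets, and every vector $y$ can be written as
\[
y=\gamma_0\mathbf 1+\sum_{i\ge1}\gamma_i\,\frac{\mathbf 1_{C_i}}{\TV(\mathbf 1_{C_i})}
\qquad\text{with}\qquad \sum_{i\ge1}|\gamma_i|\le\TV(y)\log^{O(1)}R .
\]
\end{theorem}

\section{Penalties via Sums of Local Convex Functions}
\label{sec:penalty}

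\subsection{Proximal Problem}

A \emph{template} is a convex function $f\colon\RR^k\to\RR$ whose graph is a semialgebraic set defined over $\mathbb Q$. Examples are $|w_1-w_2|$, the $\ell_q$-norms for rational $q\ge1$, and the Lov\'asz extensions of rational submodular functions. Fix a finite family $\cF$ of templates. The problem $\Prox(\cF)$ is to solve
\begin{equation}
\label{eq:prox}
\min_{w\in\RR^d,\ \underline w\le w\le\overline w}\ \ \frac12\|w-z\|_2^2+\sum_{e=1}^m\lambda_ef_e(w_{S_e})
\end{equation}
to additive error $1/R$. Here $f_e\in\cF$, $\lambda_e\ge0$, $S_e$ is a tuple of distinct indices, and $-1\le\underline w_i\le\overline w_i\le1$. All numbers are rationals with $O(\log R)$ bits, and $R\ge d+m$. By strong convexity, a solution is within distance $\sqrt{2/R}$ of the exact proximal point. For positively homogeneous templates, the restriction to $[-1,1]^d$ is only a normalization.

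\subsection{Bounded Linear Programs}

An instance of \emph{bounded LP} consists of an integer matrix $A$ with $N$ nonzero entries and no zero row or column, and integer vectors $b,c$. All entries have magnitude at most $R$, where $R\ge N$, and
\[
\mathrm{OPT}:=\min\{\,c\cdot x\mid Ax=b,\ 0\le x\le 1\,\}
\]
is promised to be finite. The task is to find $0\le x\le1$ with $\|Ax-b\|_\infty\le1/R$ and $c\cdot x\le\mathrm{OPT}+1/R$. We know of no algorithm with running time near-linear in $N$, even for the special case of linear systems (see \cite{KZ17,DKZ22}).

\section{Tame Penalties}
\label{sec:tame}

\subsection{Tame Functions and the Dichotomy}

Let $f$ be a continuous convex function on a box $Q\subseteq\RR^k$. For $x\in Q$ and $\mu\ge0$, define the symmetric convex set
\[
M_f(x,\mu):=\{\,\Delta\mid x\pm\Delta\in Q,\ \ f(x+\Delta)+f(x-\Delta)-2f(x)\le\mu\,\}.
\]
For $M\subseteq\RR^k$, let $M^{[2]}$ be the set of all $\Delta$ such that, for each set $I$ of at most two coordinates, some $\Delta'\in M$ has $\Delta'_I=\Delta_I$.

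\begin{definition}[Tame function]
\label{def:tame}
For $\kappa\ge1$, the function $f$ is \emph{$\kappa$-tame} on $Q$ if
\[
M_f(x,\mu)^{[2]}\subseteq\kappa\,M_f(x,\mu)
\]
for all interior $x$ and all $\mu>0$. A template is \emph{tame} if it is $\kappa$-tame on $[-1,1]^k$ for some $\kappa$.
\end{definition}

Being $\kappa$-tame is preserved by nonnegative scaling and by adding an affine function. It is also preserved by restriction to a smaller box, which intersects each $M_f(x,\mu)$ with a symmetric box.

\begin{theorem}[Dichotomy]
\label{th:main}
Let $\cF$ be a finite family of templates.
\begin{itemize}
\item[{\rm(i)}] If every template in $\cF$ is tame, then $\Prox(\cF)$ can be solved with high probability in time $(d+m)\log^{O(1)}R$.
\item[{\rm(ii)}] Otherwise, bounded LP reduces in deterministic time $N\log^{O(1)}R$ to one instance of $\Prox(\cF)$, with $d+m=O(N\log R)$ and parameter $R^{O(1)}$.
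\end{itemize}
It is decidable which case holds.
\end{theorem}

\noindent{\em Remark.}~The bounds in \eqref{eq:prox} are needed for this statement. Without them, the template $(w_1+w_2+w_3)^2$ would give only linear systems.

\subsection{An Equivalent Condition}

The next definition describes how a single term can enforce a linear equation, once some of its variables are fixed and others are treated as auxiliary.

\begin{definition}[Adder]
Let $f$ be continuous and convex on $Q=[-1,1]^k$, and let $\eta>0$. Choose $\lambda\ge0$, an affine function $\ell$ and a point $x\in Q$. Choose three coordinates, named $1,2,3$, with scales $\sigma_i\ne0$ such that $|x_i|+|\sigma_i|\le1$, and a set $Z$ of other coordinates. For $y\in[-1,1]^3$, put
\[
G(y):=\min\{\,\lambda f(w)-\ell(w)\mid w\in Q,\ w_i=x_i+\sigma_iy_i\ (i=1,2,3),\ w_Z=x_Z\,\}.
\]
These data form an \emph{$\eta$-adder} if $G(y)\ge|y_1+y_2+y_3|-\eta$ for all $y$, and $G(y)\le\eta$ whenever $y_1+y_2+y_3=0$.
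\end{definition}

\begin{theorem}
\label{th:adder}
Let $f$ be continuous and convex on $[-1,1]^k$, where $k\ge3$, and let $\kappa>1$.
\begin{itemize}
\item[{\rm(i)}] If $f$ is $\kappa$-tame, then it has no $\eta$-adder with $\eta<1/(8\kappa)$.
\item[{\rm(ii)}] If $f$ is not $\kappa$-tame, then it has an $\eta$-adder with $\eta=8(k+2)/(\kappa^{1/(k-2)}-1)$.
\end{itemize}
\end{theorem}

Thus a template fails to be tame exactly when it has $\eta$-adders for all $\eta>0$.

\subsection{Examples}

\begin{proposition}
\label{prop:examples}
Let $f$ be continuous and convex on $[-1,1]^k$.
\begin{itemize}
\item[{\rm(i)}] If $k\le2$, then $f$ is $1$-tame.
\item[{\rm(ii)}] If $f(\max(x,y))+f(\min(x,y))\le f(x)+f(y)$ for all $x,y$, then $f$ is $k^2$-tame.
\item[{\rm(iii)}] If $f(w)=\|Bw\|_2$ with $B$ invertible, then $f$ is $\kappa$-tame with $\kappa=\sqrt{2k}\,\|B\|\,\|B^{-1}\|$.
\item[{\rm(iv)}] Suppose that, for some affine $\ell$, the minimizers of $f-\ell$ form a $(k-1)$-dimensional set which meets the open cube and whose normal has at least three nonzero entries. Then $f$ is not tame.
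\item[{\rm(v)}] The support function of a polytope is tame if and only if adjacent vertices of the polytope always differ in at most two coordinates.
\end{itemize}
\end{proposition}

Parts (i) and (ii) hold on any box. Part (ii) covers the Lov\'asz extensions of all submodular functions, whether graph-representable or not. Part (iii) covers overlapping groups with the general quadratic norms of \cite{YL06}, with no condition on the signs of $B^\top B$. Part (v) classifies all polyhedral norms. The polytopes occurring there are the polybasic ones of \cite{FMTK04}.

On the other side, (iv) applies to the following templates, so Theorem~\ref{th:main}(ii) holds for each of them.
\begin{center}
\begin{tabular}{lll}
Penalty & $f(w)$ & $\ell(w)$\\ \hline
trend filtering \cite{KKBG09} & $|w_1-2w_2+w_3|$ & $0$\\
exclusive Lasso \cite{ZJH10} & $(|w_1|+|w_2|+|w_3|)^2$ & $2(w_1+w_2+w_3)$\\
isotropic TV \cite{ROF92} & $\|(w_1-w_3,\,w_2-w_3)\|_2$ & $(3w_1+4w_2-7w_3)/5$
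\end{tabular}
\end{center}
The respective normals are $(1,-2,1)$, $(1,1,1)$ and $(4,-3,-1)$. These hardness statements concern arbitrary systems of groups, and say nothing about a fixed path or grid.

\section{A Near-Linear Time Algorithm for Tame Sums}
\label{sec:alg}

\begin{theorem}
\label{th:alg}
Let $Q\subseteq[-R,R]^d$ be a box with sides of length at least $1/R$, and let $S_1,\dots,S_m$ be sets of at most $k$ coordinates that cover all coordinates. Let $f_e$ be convex, $\kappa$-tame, $R$-Lipschitz and bounded by $R$ in absolute value on the projection $Q_{S_e}$, where $R\ge m,k,\kappa$. Suppose that $f_e$ can be evaluated to $b$ bits in time $(kb\log R)^{O(1)}$. Then $\sum_ef_e(x_{S_e})$ can be minimized over $Q$ to additive error $1/R$, with high probability, in time $\Ot(m)$.
\end{theorem}

Here $k$ need not be constant, and auxiliary variables are allowed. Large groups can therefore be handled through a network as in \cite{KY15}, or through the identity $\|w\|_2=\inf_{t>0}(t/2+\sum_iw_i^2/(2t))$, and different kinds of penalties can be mixed.

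The algorithm runs in $O(\log R)$ phases. Each phase computes a sparse system of coordinates adapted to the current point (Section~\ref{ssec:frame}), writes a smoothed problem in those coordinates (Section~\ref{ssec:form}), and applies accelerated coordinate descent (Section~\ref{ssec:algo}).

\subsection{Sparse Frames}
\label{ssec:frame}

\begin{definition}[Frame]
Let $\mathcal N$ be a norm on $\RR^n$. A \emph{$\Gamma$-frame} for $\mathcal N$ is a list of nonzero vectors $\chi_i$ such that
\begin{enumerate}
\item $\mathcal N(\chi_i)\le1$ for every $i$,
\item every $x$ can be written as $\sum_i\gamma_i\chi_i$ with $\|\gamma\|_1\le\Gamma\mathcal N(x)$, and
\item each coordinate is in the support of at most $\Gamma$ of the vectors.
\end{enumerate}
\end{definition}

Theorem~\ref{th:cuts} gives frames for sums of terms $|x_i-x_j|$. Tame functions lead to terms $|\alpha x_j-\beta x_i|$ with arbitrary coefficients. We show that, after doubling and rescaling the variables, a sum of such terms is within a factor $O(\log m)$ of the total variation of a graph. This gives the following.

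\begin{theorem}
\label{th:frame}
Let $A$ be an $m\times n$ matrix with at most two nonzero entries in each row. Suppose that the entries are dyadic with $O(\log R)$ bits and magnitude at most $R$, where $R\ge m+n$. A $\log^{O(1)}R$-frame for $\|Ax\|_1+\|x\|_1/R$ can be computed with high probability in time $(m+n)\log^{O(1)}R$.
\end{theorem}

\subsection{Parametric Formulation}
\label{ssec:form}

We may assume $m\ge2$. Put $\nu:=k+2$. Give each term a private variable $t_e$, and define
\begin{equation}
\label{eq:K}
K_e:=\{\,(x,t)\mid x\in Q_{S_e},\ f_e(x)\le t\le3R\,\},
\end{equation}
with universal barrier $\varphi_e$. For $p=(x,t_1,\dots,t_m)$, we call $p_e:=(x_{S_e},t_e)$ a \emph{block}. The problem is to minimize $c\cdot p:=\sum_et_e$ subject to $p_e\in K_e$ for all $e$. Fix a minimizer $p^*$. We call $p$ \emph{deep} if each $K_e$ contains a ball of radius $R^{-O(1)}$ around $p_e$.

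\begin{lemma}
\label{lem:local}
{\rm(a)} At an interior point $(x,t)$ of $K_e$, the unit ball of the local norm projects onto $M_{f_e}(x,2(t-f_e(x)))$ when the last coordinate is dropped.

{\rm(b)} For deep $p$, one can compute in time $\Ot(m)$, with high probability, Euclidean norms $|\cdot|_e$ with $\|\cdot\|_{p_e}\le|\cdot|_e\le\nu^{O(1)}\|\cdot\|_{p_e}$ and a $\Gamma$-frame for $\sum_e|\Delta_e|_e$. Here $2\le\Gamma=\Ot(1)$, and at most $\Gamma$ frame vectors are nonzero on any block.
\end{lemma}

Part (b) is the only place where the algorithm uses tameness. For a parameter $\mu>0$, we measure the error of a point by
\[
\cE(p,\mu):=\frac{c\cdot(p-p^*)}{\mu}+\frac12\sum_e\|p^*_e-p_e\|_{p_e}.
\]
A phase starts from $p$ with $\cE(p,2\mu)=\Ot(m)$ and seeks $p'$ with the same bound on $\cE(p',\mu)$.

A frame vector may meet many blocks, so changing its coefficient can be expensive. We therefore pass the coefficient down a tree. Let $\chi_{i,e}$ be block $e$ of $\chi_i$. When it is nonzero, put
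\[
h_{ie}:=\Bigl\lceil\log_2\frac{2}{|\chi_{i,e}|_e+1/m}\Bigr\rceil .
\]
Then $1\le h_{ie}\le\log_2(4m)$, $2^{h_{ie}}|\chi_{i,e}|_e\le4$ and $\sum_e2^{-h_{ie}}\le1$. By Kraft's inequality, there is a rooted tree for each $i$, with at most two children per node, that has one leaf $(i,e)$ at depth $h_{ie}$ for each such $e$. We call its root $i$, and let $U$ be the set of nodes of all these trees. For $u\in\RR^U$, define a global displacement and a local copy of each of its blocks:
\[
\Delta(u):=\sum_iu_i\chi_i,\qquad \Delta^e(u):=\sum_i2^{h_{ie}}u_{(i,e)}\chi_{i,e}.
\]
The copies are exact when each node holds half the value of its parent. We measure two kinds of \emph{violations} $\delta_j(u)$:
\begin{align*}
&|u_{a'}-u_a/2| &&\text{for each child $a'$ of a node $a$},\\
&\tfrac14\dist_{|\cdot|_e}\bigl(\Delta^e(u),\ \tfrac78(K_e-p_e)\bigr)&&\text{for each block $e$}.
\end{align*}
Each violation is convex, vanishes at $0$, is $1$-Lipschitz for $\|\cdot\|_1$, and involves at most $\Gamma$ nodes. Each node is involved in one to three violations. Call $u$ \emph{safe} if all violations are at most $\delta_*:=1/(512\Gamma)$.

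For $\rho\ge64(\nu+1)$, let $P_j(u):=\cosh(\rho\delta_j(u))$, and let $\pi_a(u)$ be the sum of $P_j(u)$ over the violations involving $a$. The objective of the phase is the convex function
\[
\Phi(u):=b\cdot u+\sum_e\bigl(\varphi_e(p_e+\Delta^e(u))-\varphi_e(p_e)\bigr)+\sum_j(P_j(u)-1),
\]
where $b\cdot u:=c\cdot\Delta(u)/\mu$.

\begin{lemma}
\label{lem:phi}
Let $p$ be deep and $\cE(p,2\mu)\le\cE_{\max}$, where $\cE_{\max}=\Ot(m)$ is given. There are a vector $u^*$ and a known bound $B=\Ot(m)$, independent of $\rho$, with $m,|U|,\|b\|_1,\|u^*\|_1\le B$, such that the following hold for every safe $u$ and $p':=p+\Delta(u)$.
\begin{itemize}
\item[{\rm(a)}] $p'_e\in p_e+\frac{15}{16}(K_e-p_e)$ for all $e$.
\item[{\rm(b)}] $|\partial_a\Phi(u)|\le|b_a|+2\rho\pi_a(u)$. Also, $\partial_a\Phi$ is locally Lipschitz, with $\partial_a^2\Phi\le3\rho^2\pi_a$ almost everywhere along safe segments in direction $e_a$.
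\item[{\rm(c)}] $\Phi(u)\ge\sum_jP_j(u)-B$.
\item[{\rm(d)}] $\mathcal G(u):=\nabla\Phi(u)\cdot(u-u^*)\ge\cE(p',\mu)-\frac14\cE(p,2\mu)-(\nu+1)m\ge-B$.
\end{itemize}
\end{lemma}

By (d), it suffices to find a safe point at which $\mathcal G$ is small.

\subsection{Algorithm Description}
\label{ssec:algo}

Choose $T_0=O(\log R)$ and $\cE_{\max}:=20(\nu+3)mT_0$ so that $3R\,2^{-T_0}\cE_{\max}\le1/(2R)$. Put $\theta:=\lceil3B\log(4B)/m\rceil$. Then choose $\rho=\Ot(1)$ and an integer $L=\Ot(m)$ such that
\begin{equation}
\label{eq:param}
\rho\ge64(\nu+1),\qquad L\ge120000\,\rho^2\Gamma\theta BT_0,\qquad \rho\delta_*\ge1+\log(2L).
\end{equation}
This is possible because the last condition depends only logarithmically on $L$. Algorithm~\ref{alg:main} uses these parameters. Its implementation is described in Appendix~\ref{app:detail}.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE Let $p$ consist of the center of $Q$ and $t_e=2R$ for all $e$. Set $\mu\leftarrow3R$.
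\STATE Repeat $T_0$ times: set $\mu\leftarrow\mu/2$, build the frame and $\Phi$ at $p$, and set $p\leftarrow p+\Delta(\mathit{Descend}(\Phi))$.
\STATE Return the first $d$ coordinates of $p$.
\end{algorithmic}
\vspace{1mm}{\bf Procedure} {\em Descend}$(\Phi)$
\begin{algorithmic}[1]
\STATE Set $u\leftarrow0$ and $\zeta\leftarrow0$ in $\RR^U$. Draw $t^*$ uniformly from $\{0,\dots,\theta L-1\}$.
\FOR{$t=0,1,\dots$}
\STATE Put $s:=\sinh\zeta$ (entrywise) and $\bar u:=(Lu+s)/(L+1)$.
\STATE Maintain weights $l_a$ between $1$ and $16$ times $100\rho^2(|b_a|+\cosh\zeta_a+\pi_a(\bar u))$.
\STATE If $\sum_al_a>L$, abort. If $t=t^*$, return $\bar u$.
\STATE Set $u\leftarrow\bar u$. Select node $a$ with probability $l_a/L$, and no node with the remaining probability.
\STATE If $a$ was selected, compute $\tilde g_a$ with $|\tilde g_a-\partial_a\Phi(\bar u)|\le m/L$, and subtract $\tilde g_a/l_a$ from both $u_a$ and $\zeta_a$.
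\ENDFOR
\end{algorithmic}
\caption{Minimization of a sum of tame functions.}
\label{alg:main}
\end{algorithm}

\begin{lemma}
\label{lem:descend}
Under the assumptions of Lemma~\ref{lem:phi}, {\em Descend} aborts with probability at most $1/(10T_0)$. Otherwise it returns a safe point $\bar u$, and
\[
\EE[\mathcal G(\bar u)\,\mathbf 1_{\text{\rm no abort}}]\le2m .
\]
\end{lemma}

\section{Related Work}
\label{sec:related}

Earlier results give sufficient conditions for a fast algorithm. They concern graph-representable functions \cite{CD09,MJOB11,KY15}, sums of submodular set functions with small supports \cite{AKM21}, flows with separable convex costs \cite{CKL22}, hypergraph Laplacians \cite{Yos26}, and problems with two nonzero entries per row \cite{DS08,JKLS25,TSF26}. The proof of Proposition~\ref{prop:examples}(ii) is a continuous version of the approximation of submodular functions by cuts in \cite{DDS13}. It uses the classical fact that a sublattice of a product is determined by its projections onto pairs \cite{BP75}.

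Hardness was known for individual problems. Two-commodity flow is as hard as linear programming \cite{Ita78,DKZ22}, and the linear systems arising from isotropic total variation are as hard as general ones \cite{KZ17}. The reduction of a linear system to additions is standard in those works. Our point is that adders exist whenever the algorithm does not apply. Dichotomies for valued constraint satisfaction \cite{TZ16} have the same form as Theorem~\ref{th:main}, but separate polynomial time from NP-hardness.

The design of a phase follows Wice's algorithm for minimum-cost flow \cite{Wic26}. From it we take the use of a static family of cuts as coordinates, the shrunken comparison point with an exponential penalty, and linear coupling \cite{AO17} with adaptive sampling weights. The treatment of general convex blocks, the frames of Theorem~\ref{th:frame}, and the trees, which replace the variance reduction in \cite{Wic26}, are added here. The rescaling behind Theorem~\ref{th:frame} is an $\ell_1$ analogue of the scaling of M-matrices \cite{DS08}. Its proof borrows the decreasing diagonal shift of \cite{AJSS19} and the doubling of variables of \cite{HMNT93}.

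\section{Runtime Comparisons}
\label{sec:compare}

We compare worst-case bounds only. The exponent of $\log R$ in our bound is large, and we have not implemented the algorithm.

For graph-representable penalties, the bound stated in \cite{KY15} is $O(dm\log(d^2/m))$, for an exact solution. For minimum-cost flow, near-linear time is due to \cite{Wic26}. Just beyond ordinary flows, the published bounds are larger. With $n$ vertices and $m$ edges, they are $\Ot(m+n^{1.5})$ for generalized flow \cite{JKLS25} and $\Ot(m+n\sqrt m)$ for its convex version \cite{TSF26}. Generalized flow already falls under the case $k=2$ of Theorem~\ref{th:alg}.

\begin{corollary}
\label{cor:gen}
If each column of $A$ has at most two nonzero entries, then bounded LP can be solved with high probability in time $N\log^{O(1)}R$.
\end{corollary}

By Theorem~\ref{th:main}(ii), extending the near-linear bound to even one template that is not tame would remove the assumption on the columns.

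\section{Conclusions}
\label{sec:concl}

We showed that a fixed family of semialgebraic convex functions has a near-linear time proximal operator unless one of its members can add, and that in the latter case the operator solves general bounded linear programs.

Several questions remain. One is whether the running time can be made independent of the size of the numbers. Another is the classification without bounds on the coefficients, where linear systems appear as a possible third class. Finally, the latent group penalties raised in \cite{KY15} are infimal convolutions rather than sums, and Theorem~\ref{th:main} does not classify them.

\appendix

\section{Review of the Universal Barrier}
\label{app:barrier}

We prove Lemma~\ref{lem:barrier}. For $y\in Y_p$, the inequality $y\cdot(q-p)\le1$ is the same as $y\cdot(q-p-\Delta)\le1-y\cdot\Delta$, whose right side is positive. This gives the stated bijection from $Y_p$ to $Y_{p+\Delta}$. Its Jacobian is $(1-y\cdot\Delta)^{-(n+1)}$, which gives the integral. The integrand is log-convex in $\Delta$, so $\varphi$ is convex. Differentiating at $\Delta=0$ gives $\nabla\varphi(p)=(n+1)\bar y$, where $\bar y$ is the centroid of $Y_p$.

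By the Minkowski--Radon inequality, $\bar y-(y-\bar y)/n\in Y_p$ for all $y\in Y_p$. For $q\in K$ and $\Delta=q-p$, it follows that
\[
-y\cdot\Delta\le n-\nabla\varphi(p)\cdot\Delta .
\]
The right side is nonnegative, as $y=0$ shows. Together with $y\cdot\Delta\le1$, this proves (b).

\section{Details of Algorithm~\ref{alg:main}}
\label{app:detail}

We show that {\em Descend} takes time $\Ot(m)$. There are $\theta L=\Ot(m)$ iterations. By \eqref{eq:move} below, each moves the current point by $O(1/\rho)$ in $\ell_1$.

\paragraph{Iterates and weights}
Between two selections of a node $a$, the value $s_a$ is constant, and $u_a-s_a$ is multiplied by $L/(L+1)$ in each iteration. Hence $\bar u_a$ can be evaluated on demand from the data of the last selection.

We record a value of $\bar u_a$ for each node, and renew it when $\bar u_a$ has moved by $1/(2\rho\Gamma)$. The time of the next renewal is found by binary search and stored in a heap. It is recomputed whenever $a$ is selected. By the bound on the movement, there are $O(\theta L\Gamma)$ renewals. At the recorded point, each $P_j$ is within a factor $e^{1/2}$ of $P_j(\bar u)$. So the recorded values determine admissible weights, which we take to be powers of two. A renewal changes at most $3\Gamma$ weights. We keep the weights in a balanced tree of partial sums for sampling.

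\paragraph{Derivatives}
The derivative $\partial_a\Phi$ involves $b_a$, at most three functions $P_j$, and at most one barrier. The value and gradient of $P_j$ are explicit in terms of a Euclidean projection onto a convex body. The ellipsoid method finds this projection to error $R^{-C}$.

The barrier contributes $\nabla\varphi_e(q)\cdot v$, where $q=p_e+\Delta^e(\bar u)$ and $\|v\|_q\le64$ (see the proof of Lemma~\ref{lem:phi}). By Lemma~\ref{lem:barrier}, this is $|S_e|+2$ times the mean of $y\cdot v\in[-64,64]$ over $Y_q$. Membership in $Y_q$ is a linear optimization over $K_e$, and $Y_q$ lies between balls of radii $R^{-O(1)}$ and $R^{O(1)}$. Since $L/m=\Ot(1)$, Hoeffding's inequality shows that $\Ot(1)$ samples give the required accuracy with high probability.

In the analysis, we replace an inaccurate estimate by the true derivative. With high probability, this changes nothing during the whole run.

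\paragraph{Precision}
The steps $\tilde g_a/l_a$ are taken dyadic. We regard $u$, $\zeta$ and $\bar u$ as the exact real vectors defined by these steps. The algorithm needs only weights within a constant factor and derivatives within $m/L$, so it suffices to evaluate these vectors to error $R^{-C}$. At the end of a phase, we round $p$ to the same precision. As $p$ is deep and $\mu\ge R^{-O(1)}$, this changes $\cE(p,\mu)$ by at most $1$ when $C$ is large.

\section{Proofs}
\label{app:proofs}

\subsection*{Theorem~\ref{th:main}}

Tameness of a template is a first-order sentence over the reals, so it is decidable by Tarski's theorem.

\paragraph{{\rm(i)}}
A template is Lipschitz on the cube and can be evaluated to $b$ bits in time polynomial in $b$ and the length of its argument. Widen each interval $[\underline w_i,\overline w_i]$ inside $[-1,1]$ to length at least $R^{-C}$. Apply Theorem~\ref{th:alg}, with parameter $R^{O(1)}$, to the terms $\lambda_ef_e$ and $(w_i-z_i)^2/2$. Then project onto the original box, which changes the objective by less than $1/(2R)$ when $C$ is large.

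\paragraph{{\rm(ii)}}
Let $f\in\cF$ not be tame. By Theorem~\ref{th:adder}, it has an $\eta$-adder for every $\eta>0$.

\emph{Computing an adder.} For each choice of the three coordinates and of $Z$, the statement that $(\lambda,\ell,x,\sigma)$ is an $\eta$-adder is a fixed first-order formula. Eliminate its quantifiers once, and substitute $\eta=2^{-b}$. This leaves a bounded number of polynomials of bounded degree in a bounded number of variables, with coefficients of $O(b)$ bits. When the formula is satisfiable, an algebraic solution of bounded degree and bit size $O(b)$ can be found in time $b^{O(1)}$ \cite{BPR06}. Its nonzero entries have magnitudes between $2^{-O(b)}$ and $2^{O(b)}$. Round all entries toward zero, keeping sufficiently many bits, still $O(b)$. Since $f$ is Lipschitz on the cube, we obtain a rational $2\eta$-adder.

\emph{Reduction to additions.} Given a bounded LP, put $\varepsilon_0:=2^{-\lceil\log_2(NR)\rceil}$. Repeated doubling and balanced summation give a circuit of additions and negations that computes $\varepsilon_0Ax$ from $\varepsilon_0x$. It has $O(N\log R)$ gates, depth $O(\log R)$, and a separate output gate for each row. For $0\le x\le1$, all signals lie in $[-1,1]$.

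Represent each signal $v$ by six variables $v^i,\bar v^i\in[-1,1]$, where $i=1,2,3$ is the \emph{type}. Add three variables $0^i$ fixed to zero. Impose
\[
v^i+\bar v^j+0^l=0\qquad\text{for every permutation $(i,j,l)$ of $(1,2,3)$.}
\]
These equations say that all $v^i$ and all $-\bar v^j$ are equal, so negation is available. Express a gate $v=v_1+v_2$ by $v_1^1+v_2^2+\bar v^3=0$. Use bounds to put the type-$1$ copy of each input in $[0,\varepsilon_0]$, which defines $x$, and to fix the type-$1$ copy of output $r$ to $\varepsilon_0b_r$.

We have $H=O(N\log R)$ equations, each with one variable of each type. If their absolute residuals sum to $\delta$, then $\|Ax-b\|_\infty\le R^{O(1)}\delta$, because the depth is $O(\log R)$.

\emph{The proximal instance.} Encode each variable of type $i$ as a coefficient, using the affine map that the adder prescribes for coordinate $i$. For each equation, create a term $\lambda f-\ell$ on its three variables and $k-3$ new coefficients, of which those in $Z$ are fixed by bounds. Let $J(w)$ be $c\cdot x$ plus $\Lambda$ times the sum of these terms. By the definition of an adder,
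\[
\min J\le\mathrm{OPT}+\Lambda H\eta,\qquad J(w)\ge c\cdot x+\Lambda(\delta-H\eta).
\]
Take $\eta\le1/(4R\Lambda H)$. If $J(w)\le\min J+1/(2R)$, then $c\cdot x+\Lambda\delta\le\mathrm{OPT}+1/R$. In particular, $\delta\le(NR+1)/\Lambda$, so $x$ solves the LP for a suitable $\Lambda=R^{O(1)}$.

Finally, $\frac12\|w\|_2^2+2R(d+1)J(w)$ has the form \eqref{eq:prox} up to a constant, as all linear terms can be absorbed in $z$. Since $0\le\|w\|_2^2\le d$, solving it to error $1$ minimizes $J$ to error $1/(2R)$. All numbers have $O(\log R)$ bits.\qed

\subsection*{Theorem~\ref{th:adder}}

\paragraph{{\rm(i)}}
We first note that the inclusion in Definition~\ref{def:tame} also holds at boundary points. Indeed, multiply $x$, a vector of $M_f(x,\mu)^{[2]}$ and its finitely many witnesses by $1-\varepsilon$, and let $\varepsilon\to0$ using continuity.

Given an $\eta$-adder, the function $D:=\lambda f-\ell$ is $\kappa$-tame. For $j=2,3$, let $w_j^\pm$ attain $G(\pm(e_j-e_1))$. Let $\bar w$ be the mean of these four points, and put $\Delta_j:=(w_j^+-w_j^-)/4$. By convexity, $D\le\eta$ at $\bar w$ and at $\bar w\pm\Delta_j$. Also $D(\bar w)\ge G(0)\ge-\eta$. Hence $\Delta_2,\Delta_3\in M:=M_D(\bar w,4\eta)$, and $M$ contains
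\[
-(\Delta_2+\Delta_3)/3,\qquad(2\Delta_2-\Delta_3)/3,\qquad(2\Delta_3-\Delta_2)/3 .
\]
These vectors vanish on $Z$. In units of $\sigma$, their first three entries are the three rearrangements of $(2,-1,-1)/6$. Their entrywise median $\Delta$ therefore vanishes on $Z$ and begins with $-(1,1,1)/6$.

The entrywise median of three points in the plane lies in their convex hull, since every closed quadrant at the median contains one of them. Thus $\Delta\in M^{[2]}$, and so $\Delta/\kappa\in M$. It follows that
\[
2\Bigl(\frac1{2\kappa}-\eta\Bigr)\le D(\bar w+\Delta/\kappa)+D(\bar w-\Delta/\kappa)\le2D(\bar w)+4\eta\le6\eta ,
\]
which gives $\eta\ge1/(8\kappa)$.

\paragraph{{\rm(ii)}}
Let $M=M_f(x,\mu)$ violate Definition~\ref{def:tame}, and let $\mathcal N$ be the norm with unit ball $M$. Form the body $K$ in \eqref{eq:K} with $R\ge\max|f|$. Since $M$ is not a box, $f(x)+\mu/2<R$. So $p:=(x,f(x)+\mu/2)$ is interior to $K$. Define
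\[
D(w):=\min_{f(w)\le t\le3R}\bigl\{\nu-\nabla\varphi(p)\cdot((w,t)-p)\bigr\},\qquad\nu=k+2 .
\]
The minimum is attained at the same end of the interval for every $w$. Hence $D=\lambda f-\ell$ with $\lambda\ge0$ and $\ell$ affine. Lemmas~\ref{lem:barrier} and~\ref{lem:local}(a), together with $|\nabla\varphi(p)\cdot v|\le\nu\|v\|_p$, give
\begin{equation}
\label{eq:section}
D(w)\ge\mathcal N(w-x)\quad(w\in Q),\qquad D(w)\le2\nu\quad(w\in x+M).
\end{equation}

For a set $I$ of coordinates, let $\mathcal N_I(\Delta):=\min\{\mathcal N(\Delta')\mid\Delta'_I=\Delta_I\}$, and put $\mathcal N_s:=\max_{|I|=s}\mathcal N_I$. Some $\Delta$ has $\mathcal N_k(\Delta)>\kappa\mathcal N_2(\Delta)>0$. Put $\tau:=\kappa^{1/(k-2)}$. Then there are $s\ge3$ and $I$ of size $s$ with $\mathcal N_I(\Delta)>\tau\mathcal N_{s-1}(\Delta)$.

Scale $\Delta$ so that $\mathcal N_{s-1}(\Delta)=1/4$, and name three elements of $I$ as $1,2,3$. For each of them, $\mathcal N_{I\setminus\{i\}}(\Delta)\le1/4$ gives a number $\sigma_i$ with $\mathcal N_I(\Delta-\sigma_ie_i)\le1/4$. Consequently $\sigma_i\ne0$, and
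\[
T:=\mathcal N_I(\sigma_1e_1)>\frac{\tau-1}4,\qquad\mathcal N_I(\sigma_ie_i-\sigma_je_j)\le\frac12 .
\]
The second inequality shows that $M$ contains a vector with $i$th entry $\sigma_i$, so $|x_i|+|\sigma_i|\le1$. For $y\in[-1,1]^3$, we have
\[
\sum_{i=1}^3y_i\sigma_ie_i=(y_1+y_2+y_3)\sigma_1e_1+\sum_{j=2,3}y_j(\sigma_je_j-\sigma_1e_1).
\]
Hence the value of $\mathcal N_I$ at this vector differs from $T|y_1+y_2+y_3|$ by at most $1$.

Use the function $D/T$ and $Z:=I\setminus\{1,2,3\}$. By \eqref{eq:section}, $G(y)\ge|y_1+y_2+y_3|-1/T$ for all $y$, and $G(y)\le2\nu/T$ when the sum is zero. This is an adder with the stated $\eta$.\qed

\subsection*{Proposition~\ref{prop:examples}}

Write $M=M_f(x,\mu)$ and $D(\Delta):=f(x+\Delta)+f(x-\Delta)-2f(x)$. The function $D$ is convex and nonnegative with $D(0)=0$. So $D(\Delta)\le\kappa\mu$ implies $\Delta\in\kappa M$. Part (i) is immediate. In (iii) and in the sufficiency of (v), we work on $\RR^k$ and then restrict to the cube.

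\paragraph{{\rm(ii)}}
The function $D$ is submodular and nonnegative, so it is subadditive under $\max$ and $\min$. Given $\Delta\in M^{[2]}$, choose $\Delta^{ij}\in M$ agreeing with $\Delta$ at $i$ and $j$. Then $\Delta=\max_i\min_j\Delta^{ij}$, so $D(\Delta)\le k^2\mu$.

\paragraph{{\rm(iii)}}
The set $BM$ is an ellipsoid of revolution with foci $\pm Bx$. So $M$ has support function $((x\cdot y)^2+r^2\|B^{-\top}y\|_2^2)^{1/2}$ for some $r>0$. It follows that $M\subseteq M'\subseteq\kappa M$, where
\[
M':=[-x,x]+r'[-1,1]^k,\qquad r':=r\|B^{-1}\| ,
\]
and $[-x,x]$ is a line segment. A vector $\Delta$ lies in $M'$ exactly when the intervals $\{t\in[-1,1]\mid|\Delta_i-tx_i|\le r'\}$ have a common point. This holds if they meet in pairs. Hence $M'^{[2]}=M'$, and $M^{[2]}\subseteq\kappa M$.

\paragraph{{\rm(iv)}}
Take $x$ in the open cube and in the relative interior of the set of minimizers. Then $M_f(x,0)$ is a neighborhood of $0$ in a hyperplane with the given normal. This hyperplane projects onto every coordinate plane, so $M_f(x,0)^{[2]}$ has nonempty interior. If $f$ were $\kappa$-tame, this set would lie in $\bigcap_{\mu>0}\kappa M_f(x,\mu)=\kappa M_f(x,0)$, which is impossible.

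\paragraph{{\rm(v)}}
For an edge $[a,a']$, the minimizers of $f(w)-(a+a')\cdot w/2$ form the normal cone of the edge. It has dimension $k-1$ and normal $a'-a$. So necessity follows from (iv).

For sufficiency, let $a$ be a vertex with $f(x)=a\cdot x$, and put $D_a(w):=f(w)-a\cdot w\ge0$. Then $D(\Delta)=D_a(x+\Delta)+D_a(x-\Delta)$. For a neighbor $a'$ of $a$, the function $(a'-a)\cdot w$ is at most $D_a(w)$ and depends on two coordinates. Hence $(a'-a)\cdot(x\pm\Delta)\le\mu$ for all $\Delta\in M^{[2]}$. For any vertex $a''$, the vector $a''-a$ is a nonnegative combination of such vectors $a'-a$, with total weight at most a constant $\kappa_0\ge1$ depending only on the polytope. Therefore $D(\Delta)\le2\kappa_0\mu$.\qed

\subsection*{Theorem~\ref{th:alg}}

At the initial point, each local unit ball contains the product of the centered box and $[-R,R]$. Hence $\|p_e^*-p_e\|_{p_e}\le3$ and $\cE(p,3R)\le5m/2$. By Lemma~\ref{lem:phi}(a), a phase reduces the distance from $p_e$ to the boundary of $K_e$ by at most a constant factor. There are $O(\log R)$ phases, so all iterates are deep.

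Let $\cE_t$ be the error after phase $t$. Let $\mathcal A_t$ be the event that each of the first $t$ phases starts with error at most $\cE_{\max}$, obtains a correct frame, and does not abort. Lemmas~\ref{lem:phi}(d) and~\ref{lem:descend}, with the rounding error from Appendix~\ref{app:detail}, give
\[
\EE[\cE_t\mathbf 1_{\mathcal A_t}]\le(\nu+3)m+1+\tfrac14\EE[\cE_{t-1}\mathbf 1_{\mathcal A_{t-1}}].
\]
By induction, the left side is at most $2(\nu+3)m$. By Markov's inequality, $\mathcal A_t$ and $\cE_t>\cE_{\max}$ occur together with probability at most $1/(10T_0)$.

Add these probabilities, the probabilities of aborting and the failure probabilities of the subroutines over all phases. With probability at least $2/3$, the final point is feasible and
\[
c\cdot(p-p^*)\le3R\,2^{-T_0}\cE_{\max}\le1/(2R).
\]
The time is $\Ot(m)$ by Lemma~\ref{lem:local} and Appendix~\ref{app:detail}, and we stop any run that exceeds this bound. Finally, make $O(\log R)$ independent runs, evaluate the objective to error $1/(4R)$ at each output in $Q$, and keep the best.\qed

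\subsection*{Theorem~\ref{th:frame}}

\paragraph{Step 1: signs}
Replace $x_i$ by two variables $x_i^+,x_i^-$. Let $\alpha,\beta\ge0$. Replace a row $\alpha x_j-\beta x_i$ by the two rows $\alpha x_j^\pm-\beta x_i^\pm$, and a row $\alpha x_j+\beta x_i$ by the two rows $\alpha x_j^\pm-\beta x_i^\mp$. The map $(x^+,x^-)\mapsto x^+-x^-$ does not increase the norm, and its right inverse $x\mapsto(x/2,-x/2)$ preserves it. So it takes a $\Gamma$-frame to a $2\Gamma$-frame. We may therefore assume that every row has the form $\alpha x_j-\beta x_i$ with $\alpha>0$ and $\beta\ge0$.

\paragraph{Step 2: a decreasing shift}
Let $\mathcal N_\lambda(x):=\|Ax\|_1+\lambda\|x\|_1$, where $\lambda$ is a power of two. For $\lambda\ge mR$, the vectors $e_j/(2\lambda)$ form a $2$-frame. A $\Gamma$-frame for $\mathcal N_\lambda$ is a $2\Gamma$-frame for $\mathcal N_{\lambda/2}$. It thus suffices to prove the following claim and apply it $O(\log R)$ times.
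\begin{quote}
From a $\Gamma$-frame for $\mathcal N=\mathcal N_\lambda$, one can compute a $\Gamma_0$-frame in time $(m+n)(\Gamma\log R)^{O(1)}$, where $\Gamma_0=\log^{O(1)}R$ does not depend on $\Gamma$.
\end{quote}
Take $\Gamma\ge2$ to be a power of two. Append the rows $\lambda e_j$ to $A$, and let $m\ge n$ be the new number of rows, so that $\mathcal N(x)=\sum_r|a_r\cdot x|$. The signs of the rows give
\begin{equation}
\label{eq:lattice}
\mathcal N(|x|)\le\mathcal N(x),\qquad\mathcal N(\max(x,x'))\le\mathcal N(x)+\mathcal N(x').
\end{equation}

\paragraph{Step 3: a vector for given weights}
Given integers $\omega_j\ge1$ with sum at most $2m$, we compute $v>0$ such that
\begin{equation}
\label{eq:fair}
\mathcal N(v)\le8m,\qquad\sum_j\omega_j|x_j|/v_j\le2\mathcal N(x)\quad\text{for all }x .
\end{equation}
Put $v^0:=\Gamma^{-1}\sum_i\omega(\supp\chi_i)\,|\chi_i|$, where $\omega(S):=\sum_{j\in S}\omega_j$. The frame properties and \eqref{eq:lattice} give $v^0>0$ and
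\begin{equation}
\label{eq:floor}
\mathcal N(v^0)\le2m,\qquad\sum_j\frac{\omega_j|\chi_i(j)|}{v_j^0}\le\Gamma,\qquad\sum_j\frac{\omega_j|x_j|}{v_j^0}\le\Gamma^2\mathcal N(x).
\end{equation}
Let $h(t):=t^2/2$ for $|t|\le1$ and $h(t):=|t|-1/2$ otherwise. Let $g(t):=-\log t$ for $t\ge1$ and $g(t):=1-t$ otherwise. Consider
\[
W(x):=\sum_rh(a_r\cdot x)+\sum_j\omega_j\,g(x_j/v_j^0).
\]
We have $W(0)\le2m$. Since $g(t)\ge-2\log\Gamma-|t|/\Gamma^2$, the last bound in \eqref{eq:floor} gives $W\ge-m/2-4m\log\Gamma$.

Write $W(x)=\sum_rW_r(b_r\cdot x)$, where the forms $b_r\cdot x$ are the $a_r\cdot x$ and the $\omega_jx_j/v_j^0$. Each $W_r'$ is $1$-Lipschitz. Also $\sum_r|b_r\cdot\chi_i|\le2\Gamma$ for each $i$, and each $b_r$ is nonzero on at most $2\Gamma$ frame vectors.

Put $\varepsilon:=1/(8\Gamma)$. Starting at $\gamma=0$, maintain $x=\sum_i\gamma_i\chi_i$ and estimates of all $\nabla W(x)\cdot\chi_i$ within $\varepsilon$. While some estimate has magnitude at least $3\varepsilon$, move that $\gamma_i$ by $\varepsilon/(4\Gamma^2)$ in the direction of descent. The true slope has magnitude at least $2\varepsilon$, and the curvature is at most $4\Gamma^2$. So $W$ falls by at least $\varepsilon^2/(4\Gamma^2)$, and there are $m\Gamma^{O(1)}$ steps.

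The estimates use stored values of $b_r\cdot x$. Renew such a value once, for some $i$, the distance traveled by $\gamma_i$ since the last renewal, multiplied by $|b_r\cdot\chi_i|$, exceeds $\varepsilon/(8\Gamma^2)$. One heap for each $i$ detects these events. The stored values then have error at most $\varepsilon/(4\Gamma)$, so the estimates have error at most $\varepsilon/2$ before rounding. The number of renewals is at most $16\Gamma^3/\varepsilon$ times the total distance traveled, and each changes at most $2\Gamma$ estimates and heap keys. This is within the claimed time.

At termination, $|\nabla W(x)\cdot\chi_i|\le1/(2\Gamma)$ for all $i$. Put $v:=\max(x,v^0)$. By the second frame property, every $x'$ satisfies
\[
|\nabla W(x)\cdot x'|=\Bigl|\sum_rh'(a_r\cdot x)\,a_r\cdot x'-\sum_j\omega_jx'_j/v_j\Bigr|\le\tfrac12\mathcal N(x').
\]
Apply this to the absolute value of any vector. Since $|h'|\le1$, \eqref{eq:lattice} gives the second part of \eqref{eq:fair}. Next take $x'=x$. Since $h'(t)t\ge|t|-1$ and $x\le v$, we get $\mathcal N(x)-3m\le\mathcal N(x)/2$. Hence $\mathcal N(v)\le\mathcal N(x)+\mathcal N(v^0)\le8m$.

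\paragraph{Step 4: the rescaling}
For $v>0$, let $\xi_j(v)>0$ be the sum of $|a_r\cdot v|$ over the rows that involve $j$. Put $\omega^{(0)}:=\mathbf 1$ and $T:=\lceil\log_2m\rceil$. For $t=0,\dots,T$, obtain $v^{(t)}$ from $\omega^{(t)}$ by Step~3, and set $\omega_j^{(t+1)}:=\lceil\xi_j(v^{(t)})/16\rceil$. These weights have sum at most $2m$, because $\sum_j\xi_j(v^{(t)})\le16m$.

Let $v:=\sum_{t=0}^T2^{-t}v^{(t)}$. We have $2^{-t}\xi_j(v^{(t)})\le32\cdot2^{-(t+1)}\omega_j^{(t+1)}$ for $t<T$, and $2^{-T}\xi_j(v^{(T)})\le16\omega_j^{(0)}$. Therefore $\xi_j(v)\le32\sum_{t=0}^T2^{-t}\omega_j^{(t)}$. Using $v\ge2^{-t}v^{(t)}$ and \eqref{eq:fair}, we obtain, for all $x$,
\begin{equation}
\label{eq:scale}
\sum_j\xi_j(v)\frac{|x_j|}{v_j}\le32\sum_{t=0}^T\sum_j\frac{\omega_j^{(t)}|x_j|}{v_j^{(t)}}\le64(T+1)\,\mathcal N(x).
\end{equation}

\paragraph{Step 5: the graph}
Substitute $x_j=v_jy_j$. A row becomes
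\[
a_r\cdot x=\alpha x_j-\beta x_i=\beta v_i(y_j-y_i)+(a_r\cdot v)\,y_j .
\]
Add a vertex $0$ with $y_0=0$. For each row, create an edge $ij$ of capacity $\beta v_i$ and an edge $j0$ of capacity $|a_r\cdot v|$. By \eqref{eq:scale},
\[
\mathcal N(x)\le\TV(y)\le\mathcal N(x)+2\sum_j\xi_j(v)|y_j|\le O(\log m)\,\mathcal N(x).
\]
By \eqref{eq:fair}, $1/(2\mathcal N(e_j))\le v_j\le16m/\lambda$. So all capacities are at most $R^{O(1)}$, and each $j$ has an edge to $0$ of capacity $\lambda v_j\ge R^{-O(1)}$. Delete edges of capacity below $\min_j\lambda v_j/m$, and round the other capacities to powers of two. This changes $\TV$ by a constant factor.

Apply Theorem~\ref{th:cuts}, and complement the $\log^{O(1)}R$ sets that contain $0$. The constant vector is then not needed to represent a vector with $y_0=0$. The restrictions of $v$ to the resulting sets, divided by suitable powers of two, form the required $\Gamma_0$-frame.

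All frame vectors are dyadic, and each application of the claim adds $O(\log R)$ bits to their entries. So they have $O(\log^2R)$ bits throughout.\qed

\subsection*{Lemma~\ref{lem:local}}

\paragraph{{\rm(a)}}
A vector $(\Delta,s)$ is in the unit ball exactly when $x\pm\Delta\in Q_{S_e}$ and $f_e(x\pm\Delta)\le t\pm s\le3R$. This implies $f_e(x+\Delta)+f_e(x-\Delta)\le2t$. Conversely, suppose that $x\pm\Delta\in Q_{S_e}$ and that this inequality holds. If $t\le2R$, take $s=(f_e(x+\Delta)-f_e(x-\Delta))/2$, which has magnitude at most $R$. If $t>2R$, take $s=0$.

\paragraph{{\rm(b)}}
Obtain $|\cdot|_e$ by ellipsoidal rounding, and complete the square:
\[
|(\Delta,s)|_e^2=q(\Delta)+\beta^2(s-a\cdot\Delta)^2 .
\]
By (a), $\sqrt q$ is within a factor $\nu^{O(1)}$ of the norm with unit ball $M_{f_e}(x,2(t-f_e(x)))$. For $|I|\le2$, let $q_I(\Delta_I)$ be the minimum of $q$ over the remaining coordinates. Tameness gives
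\[
\max_Iq_I\le q\le(\nu\kappa)^{O(1)}\max_Iq_I .
\]
Each $q_I$ is a sum of at most two squares of linear forms in $\Delta_I$.

Replace the private coordinate $s$ by $s-a\cdot\Delta$ in every block. In these coordinates, $\sum_e|\cdot|_e$ is within a factor $(\nu\kappa)^{O(1)}$ of $\|A\,\cdot\,\|_1$, where $A$ has $O(k^2m)$ rows with at most two nonzero entries each. The entries are at most $R^{O(1)}$, since $p$ is deep. The norm is at least $R^{-O(1)}\|\cdot\|_1$, since the bodies are bounded. So rounding $A$ and adding $R^{-C}\|\cdot\|_1$ change the norm by a constant factor.

Apply Theorem~\ref{th:frame}, return to the original coordinates, and rescale. The change of coordinates is invertible within each block, so it does not affect which frame vectors are nonzero on that block.\qed

\subsection*{Lemma~\ref{lem:phi}}

Put $\tilde p:=p+\frac78(p^*-p)$. By the frame property and the bound on $\cE$, we can write $\tilde p-p=\sum_i\gamma_i\chi_i$ with $\|\gamma\|_1=\Ot(m)$. Let $u^*$ have the value $2^{-h}\gamma_i$ at each node of depth $h$ in tree $i$. There are at most $2^h$ such nodes, so $\|u^*\|_1=\Ot(m)$. All violations vanish at $u^*$, and $\Delta^e(u^*)=\tilde p_e-p_e$. Also $|U|=O(m\Gamma\log m)$.

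The point $p-\Gamma^{-1}\sum_i\operatorname{sign}(c\cdot\chi_i)\chi_i$ is feasible, because each block moves by at most $1$ in its local norm. Comparing it with $p^*$ gives $\|b\|_1\le\Gamma\,c\cdot(p-p^*)/\mu\le2\Gamma\cE_{\max}$.

\paragraph{{\rm(a)}}
Let $u$ be safe, and put $q_e:=p_e+\Delta^e(u)$. Summing violations along a path gives $|u_{(i,e)}-2^{-h_{ie}}u_i|\le2\delta_*$. Hence $|q_e-p'_e|_e\le8\Gamma\delta_*=1/64$. Also $\Delta^e(u)$ is within $4\delta_*\le1/128$ of $\frac78(K_e-p_e)$. So every $y\in Y_{p_e}$ satisfies
\begin{equation}
\label{eq:slack}
1-y\cdot(q_e-p_e)\ge\tfrac{15}{128},\qquad 1-y\cdot(p'_e-p_e)\ge\tfrac{13}{15}\bigl(1-y\cdot(q_e-p_e)\bigr)>\tfrac1{16}.
\end{equation}
This proves (a).

\paragraph{{\rm(b)}}
A unit change at a leaf moves $q_e$ by a vector $v$ with $|v|_e\le4$. By \eqref{eq:slack} and Lemma~\ref{lem:barrier}(a), $\|v\|_{q_e}\le64$. The integral formula at $q_e$ bounds the magnitude of the first derivative of $\varphi_e$ along $v$ by $64\nu\le\rho$, and the second derivative by $64^2\nu(\nu+1)\le\rho^2$.

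Along a coordinate line, $\delta_j$ is the Euclidean distance to a convex set from a point moving at speed at most $1$. So $|\delta_j'|\le1$, and $\delta_j^2/2$ has a $1$-Lipschitz derivative. As $P_j$ is a smooth function of $\delta_j^2$, its derivative is locally Lipschitz. We get $|P_j'|\le\rho P_j$ and, almost everywhere,
\[
P_j''\le\rho^2\cosh(\rho\delta_j)+\rho\sinh(\rho\delta_j)/\delta_j\le2\rho^2P_j ,
\]
where the quotient is extended continuously at $\delta_j=0$. Sum these bounds and use $\pi_a\ge1$.

\paragraph{{\rm(c)}}
Since $p'$ is feasible, $b\cdot u\ge-2\cE_{\max}$. Since $K_e$ has diameter $R^{O(1)}$ and $p$ is deep, $\varphi_e(q_e)-\varphi_e(p_e)\ge-O(k\log R)$. There are $\Ot(m)$ violations, so (c) holds for some $B=\Ot(m)$.

\paragraph{{\rm(d)}}
Each $P_j$ is convex and minimized at $u^*$, so its contribution to $\mathcal G(u)$ is nonnegative. The linear term contributes
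\[
\frac{c\cdot(p'-\tilde p)}\mu=\frac{c\cdot(p'-p^*)}\mu-\frac{c\cdot(p-p^*)}{8\mu}\ge\frac{c\cdot(p'-p^*)}\mu-\frac14\cE(p,2\mu).
\]
Apply Lemma~\ref{lem:barrier}(b) at $q_e$ to the points $p_e^*$ and $p_e$, with weights $7/8$ and $1/8$. This shows that the barrier of block $e$ contributes
\[
\nabla\varphi_e(q_e)\cdot(q_e-\tilde p_e)\ge\tfrac78\|p_e^*-q_e\|_{q_e}-\nu .
\]
Finally, \eqref{eq:slack}, Lemma~\ref{lem:barrier}(a) and $|q_e-p'_e|_e\le1/64$ give
\[
\|p_e^*-p'_e\|_{p'_e}\le\tfrac{15}{13}\|p_e^*-q_e\|_{q_e}+1 .
\]
So the barrier contributes at least $\frac12\|p_e^*-p'_e\|_{p'_e}-\nu-1$. Summing proves the first inequality in (d). The second follows from $\cE(p',\mu)\ge0$, after enlarging $B$.\qed

\subsection*{Lemma~\ref{lem:descend}}

For the analysis, ignore $t^*$ and let the procedure run until it aborts or completes $\theta L$ iterations. Let $\tau$ be the number of completed iterations.

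\paragraph{Size of the steps}
Consider an iteration that does not abort. Then $P_j(\bar u)\le L$ for all $j$, so $\delta_j(\bar u)\le\delta_*-1/\rho$ by \eqref{eq:param}. In particular, $\bar u$ is safe. By Lemma~\ref{lem:phi}(b), the possible steps $\alpha_a:=-\tilde g_a/l_a$ have magnitude at most $1/(50\rho)$. So the whole segment from $\bar u$ to $\bar u+\alpha_ae_a$ is safe, and $u$ is safe at all times up to $\tau$.

In such an iteration, $\sum_a\cosh\zeta_a\le L/(100\rho^2)$. Hence $\|s\|_1\le L/(50\rho^2)$ at all times up to $\tau$. By induction, $\|u\|_1\le L/(50\rho^2)+(L+1)/(50\rho)$. Since $\bar u-u=(s-u)/(L+1)$, we conclude that
\begin{equation}
\label{eq:move}
|\alpha_a|\le\frac1{50\rho},\qquad\|\bar u-u\|_1\le\frac3{50\rho}.
\end{equation}

\paragraph{The potential}
Define
\[
\Psi:=\Phi(u)+\sum_a(\cosh\zeta_a-u_a^*\zeta_a)+B+B\log(4B).
\]
Minimizing $\frac14e^{t}-|u_a^*|t$ over $t$ shows that $\frac12\cosh\zeta_a-u_a^*\zeta_a\ge-|u_a^*|\log(4B)$. With Lemma~\ref{lem:phi}(c), this gives
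\begin{equation}
\label{eq:psi}
\Psi\ge\sum_jP_j(u)+\frac12\sum_a\cosh\zeta_a\ge0 .
\end{equation}
Initially, $\Psi\le3B\log(4B)\le\theta m$.

Fix an iteration that does not abort, and let $g:=\nabla\Phi(\bar u)$. Regard all estimates $\tilde g_a$ as drawn before a node is selected. By convexity and $\bar u-u=(s-\bar u)/L$, replacing $u$ by $\bar u$ increases $\Psi$ by at most $g\cdot(s-\bar u)/L$.

During the step at $a$, the quantities $\pi_a$ and $\cosh\zeta_a$ change by a factor of at most $e^{1/50}$. So the second derivatives of $\Phi$ and of $\cosh\zeta_a$ along the step are each at most $l_a/2$. The step therefore increases $\Psi$ by at most $(g_a+s_a-u_a^*)\alpha_a+l_a\alpha_a^2/2$. Averaging with the probabilities $l_a/L$, we obtain
\begin{align*}
L\,\EE[\Psi_{\rm new}-\Psi]
&\le g\cdot(s-\bar u)-\tilde g\cdot(g+s-u^*)+\tfrac12\|\tilde g\|_2^2\\
&=-\mathcal G(\bar u)+(g-\tilde g)\cdot(s-u^*)+\tfrac12\|g-\tilde g\|_2^2-\tfrac12\|g\|_2^2\\
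&\le-\mathcal G(\bar u)+m .
\end{align*}
The last line uses $\|g-\tilde g\|_\infty\le m/L\le1$ and $\|s\|_1+\|u^*\|_1+|U|\le L$. Summing up to the stopping time gives
\begin{equation}
\label{eq:sum}
\EE[\Psi_\tau]+\frac1L\,\EE\sum_{t<\tau}\mathcal G(\bar u_t)\le2\theta m .
\end{equation}

\paragraph{Conclusion}
The procedure returns $\bar u_{t^*}$ exactly when $t^*<\tau$. Dividing \eqref{eq:sum} by $\theta$ and using $\Psi_\tau\ge0$ gives the bound $2m$ on the expectation.

Since $\mathcal G\ge-B$ at safe points, \eqref{eq:sum} also gives $\EE[\Psi_\tau]\le3\theta B$. By \eqref{eq:move}, $P_j(\bar u)\le2P_j(u)$. So at an abort, \eqref{eq:psi} implies
\[
L<\sum_al_a\le1600\rho^2\Bigl(B+\sum_a\cosh\zeta_a+2\Gamma\sum_jP_j(u)\Bigr)\le1600\rho^2(B+2\Gamma\Psi_\tau).
\]
By Markov's inequality and \eqref{eq:param}, this has probability at most $11200\rho^2\Gamma\theta B/L\le1/(10T_0)$.\qed

\end{document}
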